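# The Price of Isolation in Online Coalitional Skill Formation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *online coalitional skill formation*, an organizer fills several coalitions from one stream of agents, and each task prescribes the proportion of every level of $m$ skills in its coalition. The existing algorithm for a known distribution lets every task choose its agent types *in isolation*, ignoring the other tasks. In this paper, we ask how much longer the *best possible* isolated rule must wait than a joint plan when budgets are large. We call this ratio the **price of isolation**. When the skills are *independent*, we determine it up to a polynomial factor. It is a product of one constant per skill, the exponential of a channel capacity that depends only on the skill's number of levels. For uniform binary skills the price is $\Theta((5/4)^m)$, and for $k\le(5/4-\epsilon)^m$ tasks it is $(1-o(1))k$. The existing rule can lose $\Omega(2^m/m)$, whereas reweighting its linear program attains the optimal exponent. When binary skills are arbitrarily *correlated*, we prove that the price is at most $2\cdot3^{m/2}$ and can exceed $1.39^m$. Finally, the loss stays exponential when tasks tolerate small errors and give up most of their planned members.

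**KEYWORDS:** Coalition Formation; Task Allocation; Oblivious Routing; Channel Capacity

## 1 INTRODUCTION

Crowdsourcing platforms and rescue operations staff many tasks from a common stream of agents. Cohen and Agmon [5] model this as *online coalitional skill formation* (**OCSF**). Agents with $m$ discrete skills arrive i.i.d., and each is immediately assigned to one of $k$ tasks or dismissed. The organizer wishes to meet every task's goal after seeing few agents.

A goal constrains each skill separately, so a task can meet it with many different mixtures of agents. For instance, a task that wants half of its members to drive and half to translate can hire specialists of both kinds. It can also hire equally many agents with both skills and with neither. The better choice depends on which agents the *other* tasks need. Yet the algorithm of [5] for a known distribution chooses through a separate linear program for each task. This separation is attractive, since tasks can be added without revising anyone else's mixture.

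We therefore ask whether *some* way of choosing mixtures in isolation is nearly as fast as choosing them jointly. Network routing suggests that it might be, as routes in any undirected network can be fixed in isolation at a logarithmic loss [15]. We show that in OCSF the loss is exponential, and we identify the exponent.

As a first step, we show that the rule of [5] can lose $\Omega(2^m/m)$ on independent binary skills (Section 3). Our main result is that, for independent skills with $\alpha_1,\dots,\alpha_m$ levels, the best isolated rule loses $\prod_i\kappa_{\alpha_i}$, where
$$\kappa_2=\tfrac54,\qquad \kappa_3=\tfrac32,\qquad \kappa_4=\tfrac74,\qquad \kappa_5=2,\qquad \kappa_\alpha\sim\frac{\alpha}{e\ln\alpha}.$$
This is tight up to a factor polynomial in $m$ and in the inverse probability of the rarest level (Section 4). In particular, the exponent does not depend on how common the levels are. For uniform binary skills our bounds match up to a constant. We then show that correlation can increase the base, though never to the trivial value (Section 5). Finally, we examine two relaxations of the model (Section 6).

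## 2 RELATED WORK

OCSF extends the online committee selection problem of Do et al. [6], whose offline version is studied in [14]. Hu et al. [12] treat a related selection problem under adversarial arrivals. These three works select a *single* group, so no contention between groups arises. For several tasks, [5, Lemma 4.2] bounds the waiting time by the sum of the tasks' individual waiting times, which is within a factor $k$ of the optimum. To our knowledge, no better guarantee and no lower bound were known for isolated planning.

Our benchmark is that of *oblivious routing*. Its optimal ratio is logarithmic in undirected networks [15] and polynomial in directed ones [2, 7]. Those results concern flows, whereas our tasks choose joint distributions with prescribed marginals. In Section 5 we adopt a scheme used by Goranci et al. [10]: minimize a weighted quadratic energy, and then mix over the weights. The estimate that makes it work here is different from theirs.

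Our constants come from information theory. The value $\ln(5/4)$ is the classical capacity of the Z-channel with crossover probability $1/2$. Komaki [13] proved that minimax prediction risk equals a maximal conditional mutual information (see also [3]), and $\ln\kappa_\alpha$ is this risk for a single observation. The extremal role of uniform distributions in Lemma 4.2 also follows from the information diagrams of Harremoës and Topsøe [11]. Our contribution is to show that these quantities govern contention between tasks.

## 3 PLANNING TASKS IN ISOLATION

In this section, we recall OCSF and define the price of isolation. An agent's *type* is her skill vector $s\in\mathcal S=\prod_{i=1}^m[\alpha_i]$, where $\alpha_i\ge2$. Types arrive i.i.d. from a known *population* $\mathcal P$. A *goal* $g=(g_1,\dots,g_m)$ lists a distribution $g_i$ on the levels of each skill. We also write $g(s)=\prod_i g_i(s_i)$ for their product. For binary skills we name the levels $0,1$ and identify a goal with a point of $[0,1]^m$.

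A *plan* for $g$ is a distribution $Q$ on the support of $\mathcal P$ with marginals $g_1,\dots,g_m$. We consider only goals that have a plan. A function $X(s)=\sum_iX_i(s_i)$ is *additive*. We repeatedly use that **an additive function has the same mean under all plans for a goal**.

An *instance* consists of tasks $q\in[k]$ with goals $g^q$ and budgets $B_q>0$. Given plans $Q_q$, the *load* on a type $s$ in the support of $\mathcal P$ and the overall load are
$$L(s)=\sum_q\frac{B_qQ_q(s)}{\mathcal P(s)},\qquad L=\max_sL(s).\tag{1}$$
Let $\mathrm{OPT}$ be the least overall load over all choices of plans. For large budgets, the load measures the number $\mathcal T$ of arrivals needed to fill all coalitions.

**Lemma 3.1.** *Fix an instance, give task $q$ a coalition of size $\lceil nB_q\rceil$, and let $n\to\infty$. Any plans can be realized as the coalitions' expected type frequencies with $\mathbb E[\mathcal T]=nL+O(\sqrt n)$, and realizing them requires $\mathbb E[\mathcal T]\ge nL$. Any organizer whose expected distance from the goals vanishes has $\mathbb E[\mathcal T]\ge(1-o(1))\,n\,\mathrm{OPT}$.*

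*Proof.* Offer an agent of type $s$ to task $q$ with probability $B_qQ_q(s)/(L\mathcal P(s))$, and assign her unless that coalition is full. These probabilities sum to at most one. The members of coalition $q$ are i.i.d. from $Q_q$. Its completion time is negative binomial with mean $nL+O(1)$ and variance $O(n)$, which gives the first claim.

Conversely, let $Q^n_q$ be the expected type frequencies under any organizer. By Wald's identity, $\mathcal P(s)\mathbb E[\mathcal T]\ge n\sum_qB_qQ_q^n(s)$. If the expected distances vanish, all limit points of $Q_q^n$ are plans. □

An *isolated rule* maps each goal $g$ to a plan $Q_g$. It may depend on $\mathcal P$ and use unlimited computation. Its *ratio* is the supremum of $L/\mathrm{OPT}$ over all instances. The **price of isolation** $\rho(\mathcal P)$ is the infimum of the ratios of isolated rules. We define $\rho_k(\mathcal P)$ likewise for instances with at most $k$ tasks.

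**Remark 1.** *Randomness does not help, even if the tasks share it. Since $L$ is convex in the plans, replacing each random plan by its mean does not increase the expected load.*

### 3.1 The Rate-Maximizing Rule

Algorithm 2 of [5] gives each task the acceptance policy $\pi$ that meets its goal at the highest rate $J=\sum_s\pi(s)\mathcal P(s)$. Substituting $Q=\pi\mathcal P/J$, this is the plan minimizing $\max_sQ(s)/\mathcal P(s)$. We call it the *rate-maximizing rule*.

If $Q^\star_q$ are jointly optimal plans, this rule has $L\le\sum_q\max_sB_qQ_q^\star(s)/\mathcal P(s)$. Each term is at most $\mathrm{OPT}$, and replacing the maximum by a sum gives at most $|\mathcal S|\,\mathrm{OPT}$ in total. Hence
$$\rho_k(\mathcal P)\le\min\{k,|\mathcal S|\}.\tag{2}$$
For this rule, the trivial bound is almost tight.

**Theorem 3.2.** *Let $m\ge2$ binary skills be independent, each equal to $1$ with probability $1/m$. The rate-maximizing rule has ratio at least $2^m/(4m+4)$.*

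*Proof.* For each $x\in\{0,1\}^m$, create a task with budget $\mathcal P(s\ge x)=m^{-|x|}$, where $|x|$ counts the ones. Its goal is $1$ where $x_i=1$ and $1/m$ elsewhere. Its plans are supported on $\{s\ge x\}$, so the unique rate-maximizing plan is $\mathcal P$ conditioned on that set. Each task thus puts load $1$ on the all-ones type, and $L\ge2^m$.

Instead, let task $x$ put mass $1/m$ on each type obtained from $x$ by adding one skill, and the remaining mass on $x$. The total demand for a type $y$ is then at most $(m+1)m^{-|y|}$, while $\mathcal P(y)\ge m^{-|y|}/4$. So $\mathrm{OPT}\le4(m+1)$. □

Here every task claims the all-ones type, although almost none needs it. A good isolated rule should steer each task away from types that lie far from its goal.

## 4 THE SKILLS ARE *INDEPENDENT*

In this section, we assume that $\mathcal P(s)=\prod_ip_i(s_i)$, and write $p=\min_{i,j}p_i(j)>0$ and $\bar\alpha=\max_i\alpha_i$. We define the constants $\kappa_\alpha$ (Subsection 4.1), prove matching bounds (Subsections 4.2–4.3), and sharpen them for uniform binary skills (Subsection 4.4).

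### 4.1 A Channel for Each Skill

Consider the channel whose input is a set $A\subseteq[\alpha]$ containing $1$, and whose output is a uniformly random element of $A$. Let $\ln\kappa_\alpha$ be its capacity in nats.

**Theorem 4.1.** *Let $K=\prod_i\kappa_{\alpha_i}$ and $C=16m\bar\alpha^2/p$. Then*
$$K/C\le\rho(\mathcal P)\le CK,$$
*and Algorithm 1 below attains the upper bound.*

By concavity of mutual information, some optimal input law is invariant under the permutations fixing $1$. Its output gives probability $a$ to level $1$ and $b=(1-a)/(\alpha-1)$ to each other level. Define the Markov kernel $N(l\mid j)$ to be $a$ if $l=j$ and $b$ otherwise.

We use the standard characterization of capacity [9, Section 4.5]. It is the minimum, over output laws, of the largest Kullback–Leibler divergence of a row of the channel from that law. The optimal output attains this minimum. Here it gives
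$$\kappa_\alpha=\min_{0<a<1}\ \max_{r\in[\alpha]}\ \frac1{r\,a^{1/r}\,b^{1-1/r}}.\tag{3}$$

For $\alpha\le5$, take $a=4/(\alpha+3)\ge1/2$. The terms $r=1,2$ equal $(\alpha+3)/4$, and the others are smaller. Decreasing $a$ increases the first term and increasing $a$ increases the second, so $\kappa_\alpha=(\alpha+3)/4$.

For large $\alpha$, the term $r=\lceil\ln\alpha\rceil$ is at least $(\alpha-1)^{1-1/r}/r\sim\alpha/(e\ln\alpha)$. The choice $a=1/\ln\alpha$ matches this, because $r(a/b)^{1/r}\ge e\ln(a/b)$.

**Lemma 4.2.** *All entries of $N$ are at least $1/(4\alpha^2)$. Every distribution $f$ on $[\alpha]$ satisfies*
$$\sum_jf(j)\ln f(j)-\sum_{j,l}f(j)f(l)\ln N(l\mid j)\le\ln\kappa_\alpha.\tag{4}$$

*Proof.* Since $\kappa_\alpha\le\alpha$, the term $r=2$ of (3) gives $ab\ge1/(4\alpha^2)$.

Put $c=\ln(a/b)$. The left side of (4) equals $\sum_j(f(j)\ln f(j)-cf(j)^2)-\ln b$. Suppose that a maximizer has entries $x>y>0$, and consider moving mass between them. The first derivative vanishes, so $2c=(\ln x-\ln y)/(x-y)$. This is the average of the strictly convex function $1/z$ over $[y,x]$, and hence is less than $(1/x+1/y)/2$. The second derivative $1/x+1/y-4c$ is then positive, a contradiction.

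Thus a maximizer is uniform on some $r$ levels. Its value is the logarithm of the $r$-th term of (3). □

### 4.2 Analysis of a Reweighted Rule

Let $N_i$ be the kernel for $\alpha_i$ levels, and let $N(t\mid s)=\prod_iN_i(t_i\mid s_i)$. Our rule solves the linear program of [5] for a fictitious population that is tilted toward the task's goal.

> **Algorithm 1** Reweighted
>
> **Input:** Population $\mathcal P$, one goal $g$
> 1. Set $w_g(s)\leftarrow\mathcal P(s)\exp\left(\mathbb E_{t\sim g}\ln\frac{N(t\mid s)}{\mathcal P(t)}\right)$ for all $s$.
> 2. **return** a plan $Q_g$ for $g$ that minimizes $\max_sQ_g(s)/w_g(s)$.

**Lemma 4.3.** *If every goal $g$ has a plan $Q\le Mw_g$, then Algorithm 1 has ratio at most $M$.*

*Proof.* Let $Q_q^\star$ be jointly optimal. The function $t\mapsto\ln(N(t\mid s)/\mathcal P(t))$ is additive, so its mean under $g^q$ equals its mean under $Q_q^\star$. By Jensen's inequality,
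$$L(s)\le M\sum_qB_q\sum_tQ_q^\star(t)\frac{N(t\mid s)}{\mathcal P(t)}\le M\cdot\mathrm{OPT}\sum_tN(t\mid s)=M\cdot\mathrm{OPT}.\qquad\square$$

It remains to fit a plan under a given weight function. A *halfspace through $g$* is a set $\{X\ge0\}$, where $X$ is additive and $\mathbb E_gX=0$.

**Lemma 4.4.** *Let $w\ge0$ satisfy $w(\mathcal H)\ge c>0$ for every halfspace $\mathcal H$ through $g$. Then $g$ has a plan $Q\le w/c$.*

*Proof.* The marginals of the distributions $Q\le w/c$ form a compact convex set, which is nonempty (take $X=0$). If it misses $g$, separation gives an additive $X$ with $\mathbb E_gX=0$ and $\mathbb E_QX<0$ for all such $Q$. But $w$ conditioned on $\{X\ge0\}$ is such a $Q$. □

Write $D(g\|w)=\mathbb E_{t\sim g}\ln(g(t)/w(t))$, even when $w$ is not normalized. The next lemma serves both of our bounds.

**Lemma 4.5.** *Let $w(s)=\prod_iw_i(s_i)\ge0$ be positive on the support of $g$. Suppose that each positive entry of $w_i$ is at least $\gamma\sum_jw_i(j)$. Then $g$ has a plan*
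$$Q\le\frac{4m}{\gamma}\,e^{D(g\|w)}\,w.$$

*Proof.* The claim is invariant under scaling, so normalize each $w_i$ and discard the levels of weight zero. Then $D=D(g\|w)\ge0$. By Lemma 4.4, it suffices to show $w(\mathcal H)\ge\gamma e^{-D}/(4m)$ for each halfspace $\mathcal H=\{X\ge0\}$ through $g$. We may assume $w(\mathcal H)<1/2$.

Consider the product distributions $w^\tau=we^{\tau X}/Z_\tau$. Since $\max X\ge0$, we have $w^\tau(\mathcal H)\to1$ as $\tau\to\infty$. Fix $\tau>0$ with $w^\tau(\mathcal H)=1/2$. Jensen's inequality gives
$$\ln Z_\tau\ge\mathbb E_g[\tau X+\ln(w/g)]=-D.$$

Draw two independent types from $w^\tau$, and change the first into the second one coordinate at a time. Every intermediate type has law $w^\tau$. With probability $1/4$, the path starts outside $\mathcal H$ and ends inside it. Hence for some $i$, the set $\partial$ of types outside $\mathcal H$ that can enter it by a change of coordinate $i$ has $w^\tau(\partial)\ge1/(4m)$.

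Since $X<0$ on $\partial$, we get $w(\partial)\ge Z_\tau w^\tau(\partial)\ge e^{-D}/(4m)$. Every line in direction $i$ that meets $\partial$ has at least a $\gamma$ fraction of its weight in $\mathcal H$. Therefore $w(\mathcal H)\ge\gamma w(\partial)$. □

*Proof of the upper bound in Theorem 4.1.* The weight $w_g$ is a product. Its $i$-th factor is proportional to $p_i(j)\exp(\sum_lg_i(l)\ln N_i(l\mid j))$, so Lemma 4.2 allows $\gamma=p/(4\bar\alpha^2)$. In $D(g\|w_g)$ the two terms involving $\mathcal P$ cancel. What remains is the sum over $i$ of the left side of (4) at $f=g_i$, which is at most $\ln K$. Lemma 4.5 gives a plan $Q\le CKw_g$, and Lemma 4.3 applies. □

### 4.3 A Matching Lower Bound

The adversary secretly selects a type, and creates tasks that are likely to use it but could avoid it. We state the argument for general priors, as we reuse it in Section 5.

Let $\mu_i$ be a finitely supported prior on the goals for skill $i$. Draw $g_i\sim\mu_i$, and then draw $s_i,t_i$ independently from $g_i$. Put
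$$N_i^\mu(l\mid j)=\Pr[t_i=l\mid s_i=j],\qquad I_i=H(t_i\mid s_i)-H(t_i\mid g_i)=I(g_i;t_i\mid s_i).$$
For $g_i\in\operatorname{supp}\mu_i$ and $j\in\operatorname{supp}g_i$, consider the weights $g_i(l)p_i(l)/N^\mu_i(l\mid j)$, indexed by $l\in\operatorname{supp}g_i$. Let $\gamma>0$ be such that each of these weights is at least $\gamma$ times their sum, for all $i,g_i,j$.

**Lemma 4.6.** $\rho(\mathcal P)\ge\frac\gamma{4m}\exp\left(\sum_iI_i\right)$.

*Proof.* Let $\mu$ and $N^\mu$ be the corresponding products. Let $\sigma(s)=\sum_g\mu(g)g(s)$ and $\mu(g\mid s)=\mu(g)g(s)/\sigma(s)$. For each $s$ with $\sigma(s)>0$, form an instance with one task for each $g$ with $\mu(g\mid s)>0$. Its budget is
$$B_s(g)=\mu(g\mid s)\,e^{-D_{g,s}},\qquad\text{where}\quad D_{g,s}=\mathbb E_{t\sim g}\ln\frac{N^\mu(t\mid s)}{\mathcal P(t)}.$$

We first bound $\mathrm{OPT}$. Apply Lemma 4.5 to the weight $w(t)=g(t)\mathcal P(t)/N^\mu(t\mid s)$ on the support of $g$. It satisfies $D(g\|w)=D_{g,s}$, so $g$ has a plan $Q$ with
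$$\frac{B_s(g)Q(t)}{\mathcal P(t)}\le\frac{4m}\gamma\cdot\frac{\mu(g\mid s)g(t)}{N^\mu(t\mid s)}.$$
Since $\sum_g\mu(g\mid s)g(t)=N^\mu(t\mid s)$, each instance has $\mathrm{OPT}\le4m/\gamma$.

Now fix an isolated rule, and let $\Lambda_s$ be its load on $s$ in the instance built for $s$. Then
$$\sum_s\sigma(s)\Lambda_s=\mathbb E_{g\sim\mu}\,\mathbb E_{s\sim Q_g}\exp\big(\ln g(s)-\ln\mathcal P(s)-D_{g,s}\big).$$
For fixed $g$ the exponent is additive in $s$, so its mean is the same as under $s\sim g$. The terms involving $\mathcal P$ cancel in this mean, leaving $\sum_i(H(t_i\mid s_i)-H(t_i\mid g_i))$. By Jensen's inequality, some $s$ has $\Lambda_s\ge\exp(\sum_iI_i)$. □

*Proof of the lower bound in Theorem 4.1.* For each skill, draw $r$ with the law of the input's size under the symmetric optimal input law. Let $g_i$ be uniform on a uniformly random $r$-subset of $[\alpha_i]$. Given $s_i=j$, this subset and $t_i$ are the channel's optimal input and output, with $j$ in the role of $1$. Thus $N_i^\mu=N_i$ and $I_i=\ln\kappa_{\alpha_i}$. By Lemma 4.2 we may take $\gamma=p/(4\bar\alpha^2)$ in Lemma 4.6. □

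The population cancels in both proofs, which explains why $K$ depends only on the numbers of levels. On the population of Theorem 3.2, reweighting reduces the ratio from $\Omega(2^m/m)$ to at most $64m^2(5/4)^m$.

### 4.4 Sharp Bounds for Uniform Binary Skills

**Theorem 4.7.** *Let $\mathcal P$ be uniform on $\{0,1\}^m$. Then*
$$(1-o(1))(5/4)^m\le\rho(\mathcal P)\le65^2\,(5/4)^m.$$
*Further, for every fixed $1<c<5/4$, we have $\rho_k(\mathcal P)=(1-o(1))k$ as $m\to\infty$, uniformly over $k\le c^m$.*

*Proof.* **Lower bound.** For a type $s$ and $F\subseteq[m]$, let $g(s,F)$ be the goal that equals $1/2$ on $F$ and agrees with $s$ elsewhere. It does not depend on the coordinates of $s$ in $F$. So for uniformly random $s$, every isolated rule satisfies
$$\mathbb E_s\big[Q_{g(s,F)}(s)\big]=2^{-|F|}.\tag{5}$$
For each $F$ of even size $2j$, create a task with goal $g(s,F)$ and budget $2^{-m}\binom mj/\binom m{2j}$. One plan for it flips a uniformly random $j$-subset of $F$ in $s$. Under these plans, the tasks with $|F|=2j$ put load exactly $1$ on each type at distance $j$ from $s$. Hence $\mathrm{OPT}\le1$. By (5), the rule's expected load on $s$ is
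$$\sum_{j\le m/2}\binom mj4^{-j}=(5/4)^m\Pr[\mathrm{Bin}(m,1/5)\le m/2]=(1-o(1))(5/4)^m.$$

**Few tasks.** For $\alpha=2$, using our channel $m$ times amounts to sending a set $F\subseteq[m]$ and receiving a uniformly random subset of it. Shannon's coding theorem [9] states that every rate below capacity is achievable with maximal error probability $\delta=o(1)$. Hence there are sets $F_1,\dots,F_k$ and disjoint decoding families $\mathcal D_1,\dots,\mathcal D_k$, where $\mathcal D_q$ contains at least a $1-\delta$ fraction of the subsets of $F_q$.

Let $\mathcal D_q'$ consist of those $z\subseteq F_q$ for which both $z$ and $F_q\setminus z$ lie in $\mathcal D_q$. Give task $q$ the goal $g(s,F_q)$ and the budget $2^{-m}|\mathcal D_q'|$. Flipping a uniformly random $z\in\mathcal D'_q$ in $s$ is a plan, because $\mathcal D'_q$ is closed under complementation in $F_q$. These plans have disjoint supports, so $\mathrm{OPT}\le1$. By (5), the rule's expected load on $s$ is $\sum_q|\mathcal D_q'|2^{-|F_q|}\ge(1-2\delta)k$. The matching upper bound is (2).

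**Upper bound.** For a goal $x\in[0,1]^m$, Algorithm 1 uses the weight $(4/5)^m\nu$, where $\nu(s)=4^{-\|s-x\|_1}$. Its factors are $\nu_i(1)=4^{x_i-1}$ and $\nu_i(0)=4^{-x_i}$. By Lemmas 4.3 and 4.4, it suffices to show $\nu(\mathcal H)\ge65^{-2}$ for every $\mathcal H=\{s:\sum_i\theta_i(s_i-x_i)\ge0\}$. After relabeling levels, all $\theta_i\ge0$.

We claim that there are probabilities $y_i\ge\max\{x_i,1/5\}$ with
$$\frac{y_i^2}{\nu_i(1)}+\frac{(1-y_i)^2}{\nu_i(0)}\le1.\tag{6}$$
If $x_i\le1/2$, take $y_i=\nu_i(1)/(\nu_i(0)+\nu_i(1))$. Its odds $4^{2x_i-1}$ are at least $1/4$, and also at least $e^{2(2x_i-1)}\ge x_i/(1-x_i)$. The left side of (6) is $1/(\nu_i(0)+\nu_i(1))$, which is at most $1$ by the AM–GM inequality.

If $x_i=(1+u)/2$ with $u>0$, take $y_i=x_i$. The left side of (6) is then
$$(1+u^2)\cosh(u\ln2)-2u\sinh(u\ln2).$$
As a power series in $u^2$, its coefficients of degree $j\ge2$ are positive, since $2\ln2<2j-1$. It is therefore convex in $u^2$. It equals $1$ at both $u=0$ and $u=1$, which proves the claim.

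Let $Y$ be the product distribution with means $y_i$. By Cauchy–Schwarz and (6),
$$Y(\mathcal H)^2\le\nu(\mathcal H)\sum_s\frac{Y(s)^2}{\nu(s)}\le\nu(\mathcal H).$$
Under $Y$, put $Z_i=\theta_i(1-s_i)$. Since $y\ge x$, the event $\sum_iZ_i\le\sum_i\mathbb EZ_i$ implies $s\in\mathcal H$. Let $Z_1$ have the largest mean $M$. We may assume $M>0$, as otherwise $Y(\mathcal H)=1$.

Feige's inequality [8] states that a sum of independent nonnegative variables with means at most $M$ is below its mean plus $M$ with probability at least $1/13$. Apply it to $Z_2,\dots,Z_m$. Independently, $Z_1=0$ with probability at least $1/5$. Hence $Y(\mathcal H)\ge1/65$. □

The second claim shows that the obstruction does not require exponentially many tasks. For any fixed $k$ and many skills, no isolated rule asymptotically improves on the factor $k$ obtained by staffing the tasks one after another.

## 5 THE SKILLS ARE *CORRELATED*

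In this section, $\mathcal P$ is arbitrary. The function $\ln\mathcal P$ is no longer additive, so the preceding proofs fail. We show that the bound $|\mathcal S|$ in (2) can still be improved exponentially.

**Theorem 5.1. (Upper Bound)** *Every population satisfies $\rho(\mathcal P)\le2\sqrt V$, where $V=\prod_i\binom{\alpha_i+1}2$. For binary skills, $\rho(\mathcal P)\le2\cdot3^{m/2}$.*

*Proof.* All types below range over the support of $\mathcal P$. Fix a positive probability vector $\lambda$, and put $h=\mathcal P^2/\lambda$. Let $Q_g$ minimize $\sum_sQ(s)^2/h(s)$ over the plans for $g$.

The constraints are linear, so the KKT conditions give $Q_g=h\ell_+$, where $\ell$ is additive and $\ell_+=\max\{\ell,0\}$. Put $E=\sum_sh(s)\ell_+(s)^2>0$. Every plan $Q'$ for $g$ satisfies
$$\mathbb E_{Q'}\ell_+\ge\mathbb E_{Q'}\ell=\mathbb E_{Q_g}\ell=E.\tag{7}$$

Call ordered pairs $(s,t)$ and $(u,v)$ *equivalent* if $\{s_i,t_i\}=\{u_i,v_i\}$ for every $i$. There are at most $V$ classes. Let $R(s,t)$ be the sum of $\min\{h(u),h(v)\}$ over the class of $(s,t)$. We claim that
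$$\frac{\ell_+(s)\ell_+(t)}E\le W(s,t):=\frac2{\sqrt{R(s,t)\max\{h(s),h(t)\}}}.\tag{8}$$
We may assume $\ell(s),\ell(t)>0$ and $h(s)\ge h(t)$. Each equivalent pair has $\ell(u)+\ell(v)=\ell(s)+\ell(t)\ge\ell(t)$, and so
$$h(u)\ell_+(u)^2+h(v)\ell_+(v)^2\ge\tfrac12\min\{h(u),h(v)\}\,\ell(t)^2.$$
Within a class, either member of a pair determines the other. Summing over the class thus gives $\ell(t)^2\le4E/R(s,t)$. Together with $\ell(s)^2\le E/h(s)$, this proves (8).

By (7) and (8), $Q_g(s)\le h(s)\sum_tQ'(t)W(s,t)$ for every plan $Q'$ for $g$. Note that $W$ does not depend on $g$. Applying this to jointly optimal plans shows that, in every instance,
$$L(s)\le c(s)\,\mathrm{OPT},\qquad\text{where}\quad c(s)=\frac{h(s)}{\mathcal P(s)}\sum_t\mathcal P(t)W(s,t).$$
Using $\mathcal P=\sqrt{h\lambda}$ and then Cauchy–Schwarz,
$$\sum_s\lambda(s)c(s)=2\sum_{s,t}\sqrt{\lambda(s)\lambda(t)}\,\sqrt{\frac{\min\{h(s),h(t)\}}{R(s,t)}}\le2\sqrt V,\tag{9}$$
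because the fractions sum to one within each class.

Finally, let $\mathcal C$ be the set of vectors $c\ge0$ for which some isolated rule guarantees $L(s)\le c(s)\,\mathrm{OPT}$ for all $s$ and all instances. Mixing rules shows that $\mathcal C$ is convex. Suppose that $\rho(\mathcal P)>r>2\sqrt V$. Then $\mathcal C$ misses $\{c:\max_sc(s)<r\}$, so some probability vector $\lambda^\star$ has $\langle\lambda^\star,c\rangle\ge r$ on all of $\mathcal C$. Applying (9) to a positive probability vector $\lambda\ge(1-\delta)\lambda^\star$ contradicts this for small $\delta$. □

On the other hand, correlation can make isolation exponentially more costly than independence does.

**Theorem 5.2. (Lower Bound)** *For every $1<c<e^{1/3}\approx1.396$ and all large $m$, some population on $m$ binary skills has $\rho(\mathcal P)\ge c^m$.*

*Proof.* A *block* consists of $n$ uniform bits $x$, together with $d=\lceil\log_2(n^2+1)\rceil$ further skills holding the binary digits of $|x|^2$. The population has $\lfloor m/(n+d)\rfloor$ independent blocks, and any remaining skills are constant.

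For an ordering of $[n]$, its *chain distribution* is uniform on the indicator vectors of its $n+1$ prefixes. We claim that no other law of $x$ gives the same means to all $n+d$ skills. Indeed, these means determine $\mathbb E|x|^2=\sum_{i,j}\mathbb E[x_ix_j]$. Every law has $\mathbb E[x_ix_j]\le\min\{\mathbb Ex_i,\mathbb Ex_j\}$, and the chain distribution attains equality throughout. So any law with the same means attains equality too. It is then supported on the prefixes, whose probabilities the means determine.

For goals that arise from a chain in each block, we may therefore treat each block as one skill with $2^n$ levels, since the plans are the same. We apply Lemma 4.6 with the prior given by a uniformly random ordering. Its proof uses only such goals, and $\gamma$ depends only on $n$.

In one block, $H(t\mid g)=\ln(n+1)$. Given $s$ and $|t|$, the set $t$ is a uniformly random subset or superset of $s$ of that size. Hence
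$$H(t\mid s)\ge\frac2{(n+1)^2}\sum_{0\le j\le i\le n}\ln\binom ij=\frac n3-O(\ln n),$$
where we used $\sum_j\ln\binom ij=i^2/2-O(i\ln(i+1))$. Each block of $n+d$ skills thus contributes $n/3-O(\ln n)$ to the exponent. Fix $n$ so that this exceeds $(n+d)\ln c$, and let $m$ grow. □

## 6 DISCUSSION: RELAXING ISOLATION

In this section, we examine which features of the model cause the exponential loss. Our lower bounds so far overload a single type, which a tolerant organizer might simply skip. The next theorem shows that such tolerance does not remove the loss.

**Theorem 6.1.** *Fix $1<c<\sqrt{(1+\sqrt2)/2}\approx1.099$ and $\eta>0$. There is $\epsilon>0$ such that the following holds for uniform binary skills and all large even $m$. For every map from goals $g$ to distributions $Q_g$ with marginals within $\epsilon$ of $g$, some instance has $\mathrm{OPT}\le1$ and*
$$\sum_s\min\Big\{c^m\mathcal P(s),\ \sum_qB_qQ_{g^q}(s)\Big\}\le\eta\sum_qB_q.$$

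That is, even after $c^m$ times the optimal waiting time, at most an $\eta$ fraction of the planned positions can be filled.

*Proof.* Let $h_2$ be the binary entropy in nats, and let $\beta=1-1/\sqrt2$. Then $h_2(\beta)-h_2(\beta/2)=\ln((1+\sqrt2)/2)$. Choose $0<\delta<1/4$ with $h_2(\beta)-h_2(\beta/2+\delta)>2\ln c$, and put $\epsilon=\eta\delta/8$.

Split the skills into $n=m/2$ pairs, and draw $\sigma\in\{0,1\}^n$ uniformly. Call pair $j$ of a type *marked* if its parity differs from $\sigma_j$. Create a task for every $F\subseteq[n]$ of size $f=\lfloor\beta n\rfloor$ and every $x\in\{0,1\}^{[n]\setminus F}$. Its goal fixes each pair $j\notin F$ to $(x_j,x_j\oplus\sigma_j)$, and equals $1/2$ elsewhere. Its budget is $2^{f-m}$, so the budgets total $2^{-n}\binom nf$.

Each task can use the $2^f$ types that match its fixed pairs and are marked throughout $F$. These sets are disjoint, so $\mathrm{OPT}\le1$.

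However, the task's goal is independent of $(\sigma_j)_{j\in F}$. A type drawn from $Q_g$ thus has $\mathrm{Bin}(f,1/2)$ marked pairs in $F$, and at most $2\epsilon n$ expected marked pairs outside $F$. By Hoeffding's and Markov's inequalities, it has more than $(\beta/2+\delta)n$ marked pairs with probability at most $4\epsilon/\delta+o(1)$. So for some $\sigma$, such types receive at most an $\eta/2+o(1)$ fraction of the total demand.

The other types have total probability at most $2^{-n}e^{nh_2(\beta/2+\delta)}$. Multiplied by $c^m$, this is a vanishing fraction of the total budget. □

**Remark 2.** *In contrast, the loss falls to $e\log_2|\mathcal S|$ if the tasks plan in any order and each sees the load of its predecessors.* This follows from the known analysis of greedy load balancing [1, 4], which we recall for $|\mathcal S|\ge3$. Let each task minimize the $\ell_r$-norm of the resulting load vector, where $r=\ln|\mathcal S|$. Let $\mathbf L$ be the final load vector and $\mathbf O=\sum_q\mathbf O_q$ an optimal one. By convexity, task $q$ raises the $r$-th power of the norm by at most $\|\mathbf L+\mathbf O_q\|_r^r-\|\mathbf L\|_r^r$. These bounds sum to at most $\|\mathbf L+\mathbf O\|_r^r-\|\mathbf L\|_r^r$. Hence $(2^{1/r}-1)\|\mathbf L\|_r\le\|\mathbf O\|_r\le e\,\mathrm{OPT}$, which gives the claim.

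## 7 CONCLUSIONS AND FUTURE WORK

We introduced the price of isolation in OCSF and determined its exponent for independent skills. Each skill contributes the capacity of a simple channel. Maximizing each task's own assignment rate can be exponentially worse than necessary, and a change of weights in the same linear program repairs this. Even the best isolated rule remains exponentially slower in the worst case than joint planning.

Three questions remain open. For correlated binary skills, we only locate the worst-case base between $e^{1/3}$ and $\sqrt3$. For uniform binary skills, we do not know whether the constant $65^2$ can be replaced by $1$. Finally, our results describe the limit of large budgets, and small coalitions may behave differently.
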